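# Simulating a Generative Model in Parallel, without Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model parallelizes perfectly: $k$ copies answer $B$ queries in time $\lceil B/k\rceil$. Online agents must instead travel to their samples, through an environment that they do not know and cannot reset. We show that they still enjoy a linear speed-up, provided that an agent may stand still. Consider an unknown communicating MDP with diameter $D$ and $E$ nonzero transition probabilities. We give a polynomial-time algorithm with which any number $k$ of agents, placed anywhere, collect $B$ prescribed samples in
$$\widetilde O\Big(D+\frac{D(B+E)}{k}\Big)$$
time steps. Each term is unavoidable in the worst case. In particular, $B+E$ agents learn to navigate and collect every sample in about the time needed to cross the MDP once. The same algorithm attains the minimax sample complexity of goal-free cost-free exploration, again with linear speed-up.

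## 1 Introduction

Many reinforcement learning (RL) algorithms assume a *sampling oracle* ($\mathcal{SO}$), or generative model, which returns a transition from any requested state-action pair. An online agent has no such access. It must first reach the pair, and it has to learn how.

Tarbouriech, Pirotta, Valko and Lazaric [1] proposed to separate the two concerns. An $\mathcal{SO}$-based algorithm decides which samples are needed, and a general-purpose exploration routine fetches them. Their routine GOSPRL collects $B$ samples in $\widetilde O(BD+D^{3/2}S^2A)$ steps in a communicating MDP with $S$ states, $A$ actions and diameter $D$.

This recovers the samples of an oracle, but not its parallelism. Agents sent to the same unexplored region duplicate each other's work. An agent that tries an unknown action may land far away, with no known route back. Discoveries also come in sequence: if each of $D$ successive ones costs a new trip of length $D$, then even a very large team needs time $D^2$.

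We show that these obstacles cost only logarithmic factors if agents can *wait*. This holds for any simulator that can be paused, and for any system with an action that leaves its state unchanged. Our contributions are as follows.

- We introduce RELAY, which simulates any $\mathcal{SO}$-based algorithm making $B$ queries in $R$ adaptive batches in time $\widetilde O(RD+D(B+E)/k)$ (Thm. 1). The agents make $\widetilde O(D(B+E))$ moves in total, whatever their number. Neither $D$ nor $E\le S^2A$ has to be known.
- We show that all three terms are necessary for a single batch (Lem. 1), and that waiting cannot be dispensed with (Lem. 2).
- We derive parallel algorithms for the three main applications of [1]. For goal-free cost-free exploration we also improve the sample complexity by a factor of at least $D$, and prove a matching lower bound (Thm. 2).

**Related work.** GOSPRL builds on regret bounds for stochastic shortest paths [2], whose lower-order term was later reduced to $DS^2A$ for unit costs [3]. Instance-dependent sample collection with resets is studied in [4]. These results concern one agent.

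Concurrent RL has been analyzed for discounted PAC learning [5] and for episodic problems [6]. If episodes of length $H$ run in synchronized batches, about $H$ batches are necessary and sufficient for polynomially many agents [7, 8, 9]. This amounts to about $H^2$ time steps, and every batch starts with a reset. Our setting has no resets, and our bound is nearly linear in $D$.

Collective exploration of undirected graphs goes back to [10]. Pipelined and recursive strategies appear in [11, 12], and an $O(\log^2k)$ competitive ratio was recently obtained for trees [13]. Moves in these works are deterministic and can be undone. To our knowledge, Thm. 1 is new even for deterministic MDPs, that is, for directed graphs.

Two of our ingredients have clear precedents. Reserves held at geometrically spaced scales appear in the resource controller for growing trees of [14]. Random termination at poorly estimated pairs is used in [15], and is related to the $1/n$ bonuses of [16]. The new elements are a system of priced reserves that works under stochastic, irreversible moves, and its analysis.

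## 2 Problem Definition

We consider a finite MDP with $S\ge2$ states, $A$ actions and unknown kernel $p$. For a pair $e=(s,a)$, let $\Gamma(e)$ be the size of the support of $p(\cdot|e)$, and let $E:=\sum_e\Gamma(e)$. Let $D_{ss'}$ be the minimal expected number of moves from $s$ to $s'$. As in [1], set $D_{s'}:=\max_sD_{ss'}$ and $D:=\max_{s'}D_{s'}$.

There are $k$ agents, each in its own copy of the MDP and at an arbitrary initial state. At each time step a central controller tells each agent either to *move*, by playing an action, or to *wait*. A waiting agent keeps its state and produces no sample. The controller observes all transitions.

An $\mathcal{SO}$-based algorithm issues *batches* $b:\mathcal S\times\mathcal A\to\mathbb N$, each chosen after the previous one has been answered. The request at $e$ is answered by the next $b(e)$ transitions observed at $e$, and is *outstanding* until then. Simultaneous transitions are ordered by agent index. The answers therefore have exactly the law of oracle calls.

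**Definition 1.** The *time* of a run is the number of time steps until all batches are answered. Its *work* is the total number of moves.

**Assumption 1.** The MDP is communicating, i.e., $D<\infty$.

**Assumption 2.** There are at most $R$ batches, and together they request at most $\bar b(s)$ samples at each state $s$. These bounds are deterministic and unknown. We write $B:=\sum_s\bar b(s)$.

Two lower bounds delimit what can be expected (proofs in App. B). Both use one batch, and apply to every algorithm that succeeds with probability at least $1/2$ on each MDP of the family.

**Lemma 1.** Let $A\ge3$, let $B,k\ge1$, and let $\Delta\ge2$ be an integer with $\log_2S\le\Delta\le S/2$. There is a family of MDPs with $\Delta\le D\le4\Delta$ and $E=SA+1$ on which collecting $B$ prescribed samples takes time $\Omega\big(D+D(B+E)/k\big)$.

**Lemma 2.** Suppose that waiting is forbidden. Let $m\ge2$ be a power of two, let $\Delta\ge4\log_2(4m)$ be an integer, and let $k\le2^{\Delta/2-3}$. There is a family of deterministic MDPs with $A=2$, $S=2m\Delta-1$ and $\Delta\le D\le4\Delta$ on which collecting one prescribed sample takes time $\Omega(DS/\log(2k))$.

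A single agent covers such an MDP in $O(DS)$ steps by always heading for the nearest untried action. Without waiting, a team is thus only logarithmically faster in the worst case.

## 3 Online Learning for Parallel $\mathcal{SO}$ Simulation

### 3.1 The RELAY Algorithm

RELAY parks agents where something has just been learned, so that the next discovery needs only a short trip. These reserves are refilled by longer trips from other reserves, at every dyadic scale.

The algorithm is built from *instances*. An instance has a horizon $H=2^L$ with $L\ge1$, an integer precision $J\ge0$, and a confidence $\delta$. It learns only from its own samples. It runs in *epochs* of $T$ time steps, each with a parameter $\rho\in[2^{-J},1]$. Batches are issued between epochs. For a large absolute constant $C$, set
$$\beta:=\frac1{96(L+1)},\qquad \bar\ell:=L+J,\qquad \kappa:=\big\lceil C\beta^{-3}\log(2^JSAH/\delta)\big\rceil,$$
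$$Q:=6+2\lceil\log_2k\rceil/\beta,\qquad K:=8(L+1)(1/\beta+\bar\ell+1)Q,\qquad T:=8(L+1)KH.$$

**The model.** Each pair $e$ has a *grade* in $\{0,\dots,\bar\ell\}$, initially $0$, and an estimate $\hat p(\cdot|e)$, initially arbitrary. Let $\gamma_n(e)$ be the number of distinct states among its first $n$ samples. The pair reaches grade $\ell\ge1$ at the first $n\ge1$ such that
$$n\ge2^\ell\kappa\,\gamma_n(e).$$
Its estimate is then set to the empirical law of these $n$ samples. Every state in the support of this estimate becomes *active* for the rest of the epoch. The *hazard* of a pair of grade $\ell$ is $u(e):=2^{-\ell}$ if $\ell<\bar\ell$, and $u(e):=0$ otherwise.

**Bins.** Each level $j\in\{0,\dots,L\}$ has its own *bins*, of two kinds.

- *Sinks* have price $1$. There is one for each pair $e$ and grade $\ell<\bar\ell$, which exists while $e$ has grade $\ell$. There is also one for each request, which exists while the request is outstanding. Sinks always count as empty, and they persist across epochs.
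- *Depots* exist only for $j\ge1$. There is one for each active state and each price in $\{\beta,2\beta,\dots,1\}$. They hold waiting agents and are discarded when the epoch ends.

A bin $d$ has a price $v(d)$, a *load* $x(d)$ and a *quota* $q(d)$. It is *hungry* if $x(d)<q(d)$.

**Missions.** A level-$j$ *mission* is a policy of at most $2^j$ moves. It uses the hazards, requests and hungry level-$j$ bins as they were when the agent was dispatched. The agent has three options at each step.

1. It may end the mission, which takes no time. It is then either *delivered* to a hungry depot at its current state, or it retires.
2. It may play a pair $e$. It then *halts* with probability $u(e)$, by an independent coin.
3. It may *serve* an outstanding request at its current state. It plays the requested action and halts.

A halting agent is delivered to the corresponding sink if that sink is hungry, and retires in either case. Retired agents wait until the epoch ends.

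The payoff of a mission is the price of the bin to which the agent is delivered, or $0$ if there is none. Let $G_j(s)$ be the largest expected payoff from $s$ under $\hat p$. Backward induction computes $G_j$ and an optimal mission.

**Eligibility.** At level $L$, the eligible agents are those not yet dispatched in this epoch. Their *threshold* is $\rho/16$, and dispatching one is called a *launch*. At level $j<L$, the eligible agents are those in depots of level $j+1$, and their threshold is the price of their depot.

> **Algorithm 1: one epoch of RELAY**
>
> Start with no active state. For $t=0,\dots,T-1$:
>
> For each $j=L,\dots,0$ such that $2^j$ divides $t$, begin a level-$j$ *round* of $2^j$ time steps:
>
> 1. **Restock.** Agents delivered to depots in the previous level-$j$ round enter them. Update the list of level-$j$ bins, giving new ones $x=q=0$.
> 2. **Raise.** For each empty level-$j$ bin that is not hungry, set $q\leftarrow(1+\beta)x+1$.
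> 3. **Dispatch.** While some eligible agent at a state $s$ has threshold at most $G_j(s)$, send it on an optimal mission. Add to each $x(d)$ the probability under $\hat p$ that it is delivered to $d$, and recompute $G_j$.
>
> Then each agent on a mission moves, the others wait, and the model is updated.

An agent that is never launched during an epoch is *idle*. A launched agent performs at most one mission per level, so it makes fewer than $2H$ moves in the epoch.

**The outer loop.** RELAY keeps one instance for each $H=2^L$, with $J=0$ and confidence $\delta/(2L^2)$. For each batch it starts from $H=2$ and runs epochs with $\rho=1$ until the batch is answered. It doubles $H$ after every epoch that has an idle agent.

### 3.2 Time and Work Guarantee of RELAY

**Theorem 1.** Under Asm. 1 and 2, let $\Lambda:=\log(2SADk(B+1)/\delta)$. With probability at least $1-\delta$, RELAY answers all batches with
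$$\text{time}=O\Big(\Lambda^5RD+\frac{\Lambda^8\sum_sD_s\bar b(s)+\Lambda^{11}DE}{k}\Big),\qquad \text{work}=O\Big(\Lambda^3\sum_sD_s\bar b(s)+\Lambda^6DE\Big).$$

**Proof idea.** The proof (App. A) has two halves.

First, there are few launches. A depot orders only slightly more agents than it has sent out, and an agent leaves only if its expected payoff covers its price. Value is therefore nearly conserved from one level to the next. Every launch can be charged to a request or to an increase of grade.

Second, every agent is launched as long as a request remains within reach. We follow an imaginary trajectory from an idle agent and track the first step at which the model is still uncertain. This frontier only moves forward. Its recent positions, at all time scales, form a chain of $L$ depots. Each bin changes status only polylogarithmically often. At most times, then, every link of the chain satisfies a Bellman inequality, and these inequalities force the agent to be launched.

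**Interpretation of Thm. 1.** For one batch the time is $\widetilde O(D+D(B+E)/k)$, which matches Lem. 1. The bound decreases linearly in $k$ until it reaches $D$, a term that is needed in the worst case even when $p$ is known. Parallelism also costs almost no samples, since the work depends on $k$ only through $\Lambda$. For $k=1$ we keep the state-dependent leading term of [1], and replace its additive term $S^2A\sum_sD_s^{3/2}$ by $DE$.

**What is not tight.** The hard MDPs of Lem. 1 are sparse, so optimality is in terms of $E$. For dense kernels and small $B$, we do not know whether $E$ can be replaced by $SA$. The powers of $\Lambda$ are large and have not been optimized.

## 4 Applications of RELAY

### 4.1 Sparse Reward Discovery

Requesting one sample from each pair gives $B=SA\le E$.

**Corollary 1.** With high probability, $k$ agents play every state-action pair within time $\widetilde O(D+DE/k)$. In particular, they traverse all $m$ edges of an unknown strongly connected digraph of constant out-degree within time $\widetilde O(D+Dm/k)$.

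### 4.2 Model Estimation

**Corollary 2.** For $\eta\in(0,1)$, with high probability, $k$ agents estimate every $p(\cdot|e)$ to $\ell_1$-accuracy $\eta$ within time $\widetilde O(D+DE/(k\eta^2))$.

*Proof.* Double the number $n$ of answers at each pair until $n\ge2\gamma_n(e)\iota/\eta^2$, for a logarithmic factor $\iota$. This takes logarithmically many batches, with $B=\widetilde O(E/\eta^2)$. The accuracy follows from Eq. (1) in App. A and Pinsker's inequality. ∎

### 4.3 Goal-Free and Cost-Free Exploration

In this problem, introduced in [1], the learner first explores. It must then return a good stationary deterministic policy for *every* goal $g$ and *every* cost function with values in $[c_{\min},1]$. Let $V^\pi(s)$ be the expected cost of reaching $g$ from $s$. For $\theta\in[1,\infty]$, a policy $\hat\pi$ is $(\varepsilon,\theta)$-optimal if $V^{\hat\pi}(s)\le V^\pi(s)+\varepsilon$ for every $s$ and every $\pi$ whose expected hitting time from $s$ is at most $\theta D_{sg}$.

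Let $\varepsilon\le1$ and $\omega:=\max\{c_{\min},\varepsilon/(\theta D)\}>0$. With $\Gamma:=\max_e\Gamma(e)$, the bound of [1] is
$$\widetilde O\Big(\frac{D^4\Gamma SA}{\omega\varepsilon^2}+\frac{D^3S^2A}{\omega\varepsilon}+\frac{D^3\Gamma SA}{\omega^2}\Big).$$

**Theorem 2.** Under Asm. 1, and without knowing $D$, $k$ agents solve goal-free cost-free exploration with probability at least $1-\delta$, with
$$\text{work}=\widetilde O\Big(\frac{D^3E}{\omega\varepsilon^2}\Big),\qquad\text{time}=\widetilde O\Big(\frac D\omega+\frac{D^3E}{k\,\omega\varepsilon^2}\Big).$$
Conversely, let $\theta=\infty$, $0<c_{\min}\le1/8$ and $\delta\le1/8$. Let $A\ge2$, let $2\le\Gamma_0\le n$ with $\Gamma_0$ even, and let $\Delta\ge\max\{128,\log_2(2n)\}$. There is a family of MDPs with $S=\Theta(n)$, $D=\Theta(\Delta)$ and $E=\Theta(\Gamma_0nA)$ on which $\Omega(D^3E/(\omega\varepsilon^2))$ samples are necessary, even with an $\mathcal{SO}$.

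The proof is in App. C. Here the dependence on $E$ is tight at every density. In this regime an oracle gives no worst-case advantage over online interaction, beyond logarithmic factors.

## 5 Conclusion

Agents that can wait simulate a generative model in parallel, at an amortized cost of $\widetilde O(D)$ moves per sample and $\widetilde O(D)$ time steps per round of adaptivity. Learning to navigate costs as much as $\widetilde O(E)$ further requests, and it parallelizes equally well. Our analysis is tabular and uses central control. It remains open whether the same speed-up holds with limited communication or with function approximation.

# Appendix

## A Proof of Theorem 1

In A.1–A.4 we fix one instance, with any precision $J$, and write $\lambda:=\log(2^{J+1}SAHk(B+1)/\delta)$. Then $1/\beta$ and $\bar\ell$ are $O(\lambda)$, while $\kappa=O(\lambda^4)$ and $T=O(\lambda^5H)$.

Let $B'\le B$ be the total number of samples that are still owed when batches are handed to this instance. Each increase of grade at $e$ activates at most $\Gamma(e)$ states. Over all epochs, the number of bins created at any one level is therefore at most
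$$N:=B'+\bar\ell SA+\bar\ell E/\beta .$$

### A.1 The high-probability event

For a bin $d$ and a mission $m$ of its level, let $x_m(d)$ and $\bar x_m(d)$ be the probabilities of delivery to $d$ under $\hat p$ and under $p$. Thus $x(d)=\sum_mx_m(d)$, the sum being over the missions dispatched so far. Let $\bar x(d):=\sum_m\bar x_m(d)$, and let $y(d)$ be the number of deliveries to $d$ so far. Set $\alpha:=\beta^3/8$.

**Lemma 3.** With probability at least $1-\delta$, the following hold.

- **(C1)** Every estimate of grade $\ell\ge1$ satisfies $\mathrm{KL}(\hat p(\cdot|e)\,\|\,p(\cdot|e))\le\alpha2^{-\ell}$.
- **(C2)** For every $e$ and $\ell<\bar\ell$, at most $4\kappa\Gamma(e)$ of the first $2^{\ell+1}\kappa\Gamma(e)$ coins tossed at $e$ with hazard $2^{-\ell}$ cause a halt.
- **(C3)** For every bin, at the end of every round of its level, $\bar x(d)\le(1+\beta)\big(y(d)+C\lambda/\beta\big)$.

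*Proof.* Let $\hat p_n(\cdot|e)$ be the empirical law of the first $n$ samples at $e$. At most $(Sn)^i$ empirical laws of $n$ samples have support size $i$. Each such law $\nu$ occurs with probability at most $\exp(-n\,\mathrm{KL}(\nu\|p(\cdot|e)))$. Summing over $i\ge1$, $n\le\bar n$ and $e$ gives, for $\iota\ge\log(2S\bar n)$,
$$\mathbb P\big(\exists e,\ \exists n\le\bar n:\ n\,\mathrm{KL}(\hat p_n(\cdot|e)\|p(\cdot|e))>\gamma_n(e)\,\iota\big)\le2S^2A\bar n^2\exp(-\iota).\tag{1}$$
Every estimate uses between $2^\ell\kappa\gamma_n(e)$ and $\bar n:=2^{\bar\ell}\kappa S$ samples. Taking $\iota=\alpha\kappa$ shows that (C1) fails with probability at most $\delta/3$ when $C$ is large.

The count in (C2) is binomial with mean $2\kappa\Gamma(e)$. By Chernoff's bound, (C2) fails with probability at most $SA\bar\ell\exp(-2\kappa/3)\le\delta/3$.

For (C3), all missions of a round are fixed at its start, and they are conditionally independent. Hence $\exp\big((1-e^{-\beta})\bar x(d)-\beta y(d)\big)$, observed at the ends of rounds, is a supermartingale. Apply Ville's inequality, the bound $\beta/(1-e^{-\beta})\le1+\beta$, and a union bound over the bins in order of creation. ∎

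From now on we fix a run on which (C1)–(C3) hold.

### A.2 Risk and simulation

Consider an epoch, and let $u_t,\hat p_t$ be the model at time $t\in\{0,\dots,T\}$. A *ghost* is an imaginary trajectory $X_0=s,e_0,X_1,\dots,e_{H-1},X_H$, drawn from $p$ under a possibly history-dependent policy. The policy may label a step as serving a request at the pair played. The ghost carries independent variables $U_i$, uniform on $[0,1)$.

Step $i$ is *blocked at time $t$* if it serves a request, or $U_i<u_t(e_i)$, or $\hat p_t(X_{i+1}|e_i)=0$. Let $\tau(t)$ be the first such step, with $\tau(t)=\infty$ if there is none. Hazards decrease, and the supports of the estimates grow from grade $1$ onwards. Hence **$\tau(t)$ is nondecreasing in $t$**. Define
$$\mathrm{risk}_t(s):=\sup\ \mathbb P(\tau(t)<\infty),$$
over all policies that serve only requests outstanding at time $t$. The risk is nonincreasing during the epoch. It bounds the true halting probability of any mission dispatched from $s$ at time $t$.

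An epoch is *admissible* if $\mathrm{risk}_0(s)\le\rho$ for all $s$. This is automatic when $\rho=1$.

The *outcome* of a mission records its states, its actions and how it ends. It omits the state reached by a halting move.

**Lemma 4.** Let $\rho\in[2^{-J},1]$.

(a) Consider a possibly randomized mission whose true halting probability is at most $\rho$. Let $\hat P$ and $P$ be the laws of its outcome under $\hat p$ and $p$. Then
$$\sum_o\big(\hat P(o)-(1+\beta)P(o)\big)^+\le\beta^2\rho,$$
and the same holds with $P$ and $\hat P$ exchanged.

(b) Suppose that $\mathrm{risk}_t(s)\le\rho$. For every policy, the laws of the $H$-step trajectory from $s$ under $p$ and $\hat p_t$ are within total variation distance $\mathrm{risk}_t(s)+\beta\sqrt\rho$.

*Proof.* Let $h^2:=\sum_o\big(\sqrt{\hat P(o)}-\sqrt{P(o)}\big)^2$. A move at a pair of grade $0$ always halts, so its transition is not recorded. At any other pair, (C1) bounds the divergence by $\alpha(u(e)+2^{-\bar\ell})$. The expected sum of the hazards along a mission is the probability that a coin halts it. The chain rule therefore gives
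$$h^2\le\mathrm{KL}(\hat P\|P)\le\alpha\big(\hat P(\text{halt})+2^{-J}\big)\le\alpha(3\rho+2h^2),$$
where we used $\hat P(\text{halt})\le2P(\text{halt})+2h^2$. Hence $h^2\le4\alpha\rho=\beta^3\rho/2$. Part (a) follows by summing the inequality $a\le(1+\beta)b+(2/\beta)(\sqrt a-\sqrt b)^2$.

For (b), run the policy as a mission of $H$ moves. The true probability of a set of trajectories is at most $\mathrm{risk}_t(s)$ plus the $P$-probability of following one of them without halting. Replacing $P$ by $\hat P$ changes the latter by at most $h\le\beta\sqrt\rho$, and the result is at most the probability of the set under $\hat p_t$. ∎

### A.3 There are few launches

**Lemma 5.** Suppose that all epochs so far are admissible. Give each launch the weight $\rho$ of its epoch. The total weight of all launches is $O(\lambda^3B'+\lambda^6E)$.

*Proof.* Let $Z_j$ be the sum of the thresholds of all level-$j$ missions, over all epochs, and let $Z_{-1}:=0$. The total weight is $16Z_L$. Fix $j$, and let sums over $d$ range over all level-$j$ bins ever created. The dispatch rule gives
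$$Z_j\le\sum_dv(d)\,x(d).\tag{2}$$

*Model errors.* Let $\mathrm{err}(d):=\sum_m\big(x_m(d)-(1+\beta)\bar x_m(d)\big)^+$. By Lem. 4(a), a mission of level $j<L$ contributes at most $\beta^2$ to $\sum_d\mathrm{err}(d)$, and its threshold is at least $\beta$. By admissibility, a launch contributes at most $\beta^2\rho$, and its threshold is $\rho/16$. In both cases,
$$\sum_d\mathrm{err}(d)\le\beta Z_j.\tag{3}$$

*Loads.* Mark by a superscript $-$ the values at the last raise of $d$. Every bin is raised when it is created, so this is well defined. The load grows only while $d$ is hungry, and by at most $1$ at a time. Thus $x(d)\le(1+\beta)x^-(d)+2$. Moreover, $x^-(d)\le(1+\beta)\bar x^-(d)+\mathrm{err}(d)$. A raise occurs between rounds, so (C3) applies and yields
$$x(d)\le(1+\beta)^3\big(y^-(d)+C\lambda/\beta+2\big)+(1+\beta)\,\mathrm{err}(d).\tag{4}$$

*Deliveries.* We bound $y^-$ for each kind of bin.

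- A depot is empty when it is raised. All $y^-(d)$ agents delivered to it have left on level-$(j-1)$ missions, with threshold $v(d)$. The depots thus contribute at most $Z_{j-1}$ to $\sum_dv(d)y^-(d)$.
- The sink of a request is raised only while the request is outstanding, and each delivery supplies one of its samples. These sinks contribute at most $B'$.
- The sink of $(e,\ell)$ is raised only while $e$ has fewer than $2^{\ell+1}\kappa\Gamma(e)$ samples. By (C2), these sinks contribute at most $4\bar\ell\kappa E$.

Let $W:=B'+4\bar\ell\kappa E+N(C\lambda/\beta+2)=O(\lambda^2B'+\lambda^5E)$. Eqs. (2)–(4) give
$$Z_j\le(1+\beta)^3(Z_{j-1}+W)+\beta(1+\beta)Z_j.$$
Since $1-\beta(1+\beta)\ge(1+\beta)^{-2}$, we obtain $Z_j\le(1+\beta)^5(Z_{j-1}+W)$. Finally $(1+\beta)^{5(L+1)}\le2$, so $Z_L\le2(L+1)W$. ∎

### A.4 An idle agent certifies a small risk

A level-$j$ round is *irregular* for a level-$j$ bin in either of two cases:

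- the bin is hungry after the Raise step, but not after the Dispatch step;
- the bin is a depot that is not hungry after the Raise step, and it becomes empty during the round.

All other rounds are *regular*, including those in which the bin does not exist. After the Raise step, every empty bin is hungry. This gives the following property.

> **(P)** In a regular round, an existing sink is hungry after the Dispatch step. An existing depot is either hungry after that step, or nonempty throughout the round.

**Lemma 6.** Each bin has at most $Q$ irregular rounds per epoch.

*Proof.* Let $x_1,\dots,x_r$ be its loads at its raises in the epoch. Then $x_{i+1}\ge(1+\beta)x_i+1$, so $x_r-x_1\ge(1+\beta)^{r-2}$ if $r\ge2$. The load grows by at most $k$ in an epoch, so $r\le2+(\log_2k)/\beta$.

Two irregular rounds of the first kind are separated by a raise. In an irregular round of the second kind, no agent is sent to the depot. It is therefore raised in the next round, unless the epoch ends. Each kind occurs at most $r+1$ times. ∎

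**Lemma 7.** If an agent at state $s$ is idle in an admissible epoch, then $\mathrm{risk}_T(s)\le\rho/8$.

*Proof.* Take a ghost from $s$ that serves only requests outstanding at time $T$. These are outstanding throughout the epoch. All probabilities below refer to the ghost, since the run is fixed. Let $\mathcal F_n$ be generated by its first $n$ steps, including their variables $U_i$ and the state $X_n$.

**Step 1: cutting the ghost into legs.** Divide the epoch into level-$j$ *windows* of $K$ rounds each. For a time $t<T$, let
$$t_j:=2^j\lfloor t/2^j\rfloor,\qquad w_j:=K2^j\lfloor t/(K2^j)\rfloor$$
be the starts of the level-$j$ round and window containing $t$. Then $w_{j+1}\le w_j\le t_j$ and $t_{j+1}\le t_j$. Set
$$\sigma_{L+1}:=0,\qquad\sigma_j:=\tau(w_j)+1\quad(0\le j\le L).$$
These are stopping times, and $\sigma_{L+1}\le\sigma_L\le\dots\le\sigma_0$. *Leg $j$* consists of the steps $\sigma_{j+1},\dots,\sigma_j-1$. It may be empty.

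Let $\mathcal G_t$ be the event that $\tau(T)<\infty$, that $\tau(t)=\tau(w_0)$, and that for every level $j$:

- (i) $\sigma_j-\sigma_{j+1}\le2^j$;
- (ii) the round starting at $t_j$ is regular for all level-$j$ depots at $X_{\sigma_j}$, and for all level-$j$ sinks of the pair $e_{\sigma_j-1}$.

**Step 2: most times are good.** Fix a ghost path with $\tau(T)<\infty$. Along it, $\tau$ is nondecreasing with values in $\{0,\dots,H-1\}$. We count the times $t$ at which $\mathcal G_t$ fails.

The function $\tau$ changes in at most $H$ windows of level $0$. So $\tau(t)\ne\tau(w_0)$ for at most $HK$ times.

Condition (i) always holds for $j=L$. If it fails for $j<L$, then $t$ lies in the second half of a level-$(j+1)$ window, and $\tau$ grew by more than $2^j$ over the first half. This happens for at most $(H/2^j)\cdot K2^j=HK$ times. The failures counted so far number at most $(L+1)HK=T/8$.

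Within a level-$j$ window, $\sigma_j$ is constant. Condition (ii) then concerns a fixed set of at most $1/\beta+\bar\ell+1$ bins. By Lem. 6, it fails in at most a fraction $(1/\beta+\bar\ell+1)Q/K=1/(8(L+1))$ of the window. Over all levels, this gives at most $T/8$ further times. Hence
$$\frac1T\sum_{t<T}\mathbb P(\mathcal G_t)\ \ge\ \frac34\,\mathbb P(\tau(T)<\infty).\tag{5}$$

**Step 3: missions that imitate the legs.** Fix $t$. From here on, $G_j$ and the hungry level-$j$ bins are taken just after the level-$j$ Dispatch step at time $t_j$.

Say that the ghost *enters level $j$* if $\tau(w_i)<\tau(t_i)$ for all $j<i\le L$. This event belongs to $\mathcal F_{\sigma_{j+1}}$. On it, and given $\mathcal F_{\sigma_{j+1}}$, define a level-$j$ mission from $X_{\sigma_{j+1}}$ as follows.

- It follows leg $j$, and halts at step $i$ if that step serves a request or if $U_i<u_{t_j}(e_i)$.
- If it reaches index $\sigma_j$ without halting, it is delivered to the hungry depot of highest price at $X_{\sigma_j}$, if there is one.
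- It retires otherwise, in particular if its $2^j$ moves or the ghost's $H$ steps run out first.

This is a valid randomized mission. Indeed, given that step $i$ does not halt, $U_i$ is uniform on $[u_{t_j}(e_i),1)$ and independent of the transition, so the mission can draw it privately. Note also that no step before $\tau(w_j)$ is blocked at time $t_j$.

Let $F_j$ be the payoff of this mission, redefined to be $1$ if the outcome records a transition of $\hat p_{t_j}$-probability zero. The change does not affect the expectation under $\hat p_{t_j}$, which is at most $G_j(X_{\sigma_{j+1}})$.

**Step 4: a Bellman inequality at each level.** We prove by induction on $j$ that, when the ghost enters level $j$,
$$F_j\ \ge\ \mathbb P(\mathcal G_t\mid\mathcal F_{\sigma_j})-(3j+1)\beta\,\mathbf 1\{\sigma_j<\infty\},\tag{6}$$
$$G_j(X_{\sigma_{j+1}})\ \ge\ \mathbb P(\mathcal G_t\mid\mathcal F_{\sigma_{j+1}})-3(j+1)\beta.\tag{7}$$
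Lem. 4(a) with $\rho=1$ gives $\mathbb E[F_j\mid\mathcal F_{\sigma_{j+1}}]\le G_j(X_{\sigma_{j+1}})+2\beta$. So (6) implies (7), and it suffices to prove (6).

If $\sigma_j=\infty$, or if (i) or (ii) fails at level $j$, the conditional probability in (6) is zero. Otherwise there are two cases.

*Case $\tau(t_j)=\tau(w_j)$.* Leg $j$ is nonempty. This is clear for $j=L$, and for $j<L$ it follows from $\tau(w_{j+1})<\tau(t_{j+1})\le\tau(t_j)$. The last step of the leg is blocked at time $t_j$. If the mission halts there, the corresponding sink exists, and it is hungry by (ii) and (P). If it does not halt, the transition has $\hat p_{t_j}$-probability zero. Either way $F_j=1$.

*Case $\tau(t_j)>\tau(w_j)$.* If $j=0$, then $\mathcal G_t$ fails and (6) is trivial. Let $j\ge1$, so that the ghost enters level $j-1$. Put $s':=X_{\sigma_j}$. Step $\sigma_j-1$ is blocked at time $w_j$ but not at time $t_j$. Its pair therefore changed grade in between, and $s'$ lies in the support of the new estimate. So $s'$ is active, and its level-$j$ depots exist at time $t_j$.

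Let $v:=\beta\lfloor G_{j-1}(s')/\beta\rfloor$, and suppose that $v>0$. The level-$j$ depot at $s'$ with price $v$ is empty after the level-$(j-1)$ Dispatch step at time $t_{j-1}$, because any agent in it would have been dispatched. That moment lies in the level-$j$ round starting at $t_j$. By (ii) and (P), this depot is hungry. Thus $F_j\ge v$, which also holds if $v=0$. Using (7) at level $j-1$,
$$F_j\ \ge\ G_{j-1}(s')-\beta\ \ge\ \mathbb P(\mathcal G_t\mid\mathcal F_{\sigma_j})-(3j+1)\beta.$$
This completes the induction.

**Step 5: the top level.** The ghost always enters level $L$. By admissibility, $\mathbb P(\sigma_L<\infty)\le\rho$, and the level-$L$ mission halts with probability at most $\rho$. The agent at $s$ is idle, so $G_L(s)<\rho/16$. Eq. (6) and Lem. 4(a) give
$$\mathbb P(\mathcal G_t)-(3L+1)\beta\rho\ \le\ \mathbb E[F_L]\ \le\ (1+\beta)\frac\rho{16}+\beta^2\rho\ \le\ \frac\rho{16}+2\beta\rho.$$
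Hence $\mathbb P(\mathcal G_t)\le\rho/16+3(L+1)\beta\rho=3\rho/32$ for every $t$. By (5), $\mathbb P(\tau(T)<\infty)\le\rho/8$. ∎

### A.5 Conclusion of the proof

Since $\sum_L\delta/(2L^2)\le\delta$, we may assume that (C1)–(C3) hold for all instances. All epochs have $\rho=1$ and are admissible.

Suppose that an epoch of horizon $H$ ends with an idle agent and with a request outstanding at a state $s'$. Consider the ghost that follows a shortest-path policy to $s'$ and serves the request. By Markov's inequality, it is blocked with probability at least $1-D_{s'}/H$. Lem. 7 then gives $D_{s'}\ge H/2$.

Consequently, the instance of horizon $H$ only receives requests at states with $D_s\ge H/4$. For $H=2$ this holds because $D_s\ge1$. So only horizons $H\le4D$ are used, each has $\lambda=O(\Lambda)$, and
$$B'_H\le\sum_{s:\,D_s\ge H/4}\bar b(s),\qquad\text{which gives}\qquad\sum_HHB'_H\le8\sum_sD_s\bar b(s).$$

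By Lem. 5, this instance makes $M_H=O(\Lambda^3B'_H+\Lambda^6E)$ launches. Each of its epochs either launches all $k$ agents, or is its last epoch for the current batch. It therefore runs at most $R+M_H/k$ epochs, each of length $O(\Lambda^5H)$. Its work is at most $2HM_H$. Summing over $H$ proves Thm. 1. ∎

## B Lower Bounds

### B.1 Proof of Lemma 1

Take $n:=S-\Delta$ core states $0,\dots,n-1$, and a line of $\Delta$ further states. All agents start at $0$.

In the core, two actions lead from $s$ to $2s$ and $2s+1$ modulo $n$, so core distances are at most $\lceil\log_2n\rceil$. The other $n(A-2)$ core pairs are self-loops, except for one hidden pair. This pair enters the line with probability $1/\Delta$ and stays put otherwise. On the line every action advances, and the last state leads to $0$. Then $\Delta\le D\le4\Delta$ and $E=SA+1$.

Request $B$ samples at the last state of the line. Suppose that they are collected by time $t$ with probability at least $1/2$. We obtain three bounds.

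1. The line has to be crossed, so $t\ge\Delta$.
2. The line has to be entered $B$ times, and the expected number of entries is at most $kt/\Delta$. So $kt\ge B\Delta/2$.
3. Choose the hidden pair uniformly. Until the first entry, the run can be coupled with the run in the MDP that has no hidden pair. An entry by time $t$ thus has probability at most $kt/(n(A-2)\Delta)$. So $kt\ge n(A-2)\Delta/2$.

Since $n(A-2)\ge SA/6$, the lemma follows. ∎

### B.2 Proof of Lemma 2

We arrange combination locks, the standard device behind batch lower bounds such as [8, 9], in a cycle.

Each of $m$ locks is a path of $\Delta$ states. At each of them one action, chosen uniformly and independently, advances. The other action drops to a parallel track of $\Delta-1$ states. The track leads to the entrance of the next lock, exactly $\Delta$ moves after the current lock was entered. Passing a whole lock leads to the root of a complete binary tree whose leaves are the $m$ entrances. Then $S=2m\Delta-1$ and $\Delta\le D\le4\Delta$.

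All agents start at the first entrance, and one sample is requested at the root. Until the root is reached, all agents are at the same depth of the same lock or of its track.

Let $\xi$ be the number of correct actions newly revealed in one pass through a lock. Given the past, a fixed agent guesses $i$ successive unrevealed actions with probability at most $2^{-i}$. Hence $\mathbb P(\xi\ge i+1)\le k2^{-i}$. This gives $\mathbb P(2^{\xi/2}\ge z)\le2k/z^2$, and so $\mathbb E[2^{\xi/2}]\le\sqrt{8k}$.

Let $n:=\lfloor\Delta/(2\log_2(8k))\rfloor\ge1$. By Markov's inequality, the probability that some lock is fully revealed within $n$ passes is at most
$$m(8k)^{n/2}2^{-\Delta/2}\le m2^{-\Delta/4}\le1/4.$$
These $n$ laps take time $nm\Delta=\Omega(DS/\log(2k))$. ∎

## C Proof of Theorem 2

The instances used here have no requests. We split $\delta$ among them, and assume that (C1)–(C3) hold for all of them.

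### C.1 Estimating the diameter

For $H=2,4,\dots$, run a new instance with $J=0$ and $\rho=1$ until some agent is idle, say at $s$. By Lem. 7 and Lem. 4(b), the laws of $H$-step trajectories from $s$ under $p$ and $\hat p$ are within total variation distance $1/4$.

Test by dynamic programming whether, for all states $s_1,s_2$, some policy from $s$ visits $s_1$ and then $s_2$ within $H$ moves with $\hat p$-probability at least $1/2$. If so, stop and return $\hat D:=4H$.

If the test succeeds, then any $s_2$ can be reached from any $s_1$ within $H$ moves with true probability at least $1/4$. Repeating such attempts shows that $D\le4H$. If $H\ge8D$, Markov's inequality gives a true probability of at least $3/4$, so the test succeeds. Hence $D\le\hat D\le64D$. By Lem. 5, this stage takes work $\widetilde O(DE)$ and time $\widetilde O(D+DE/k)$.

### C.2 Learning all trajectory laws

**Lemma 8.** Let $H\ge4D$ be a power of two and let $\eta\in(0,1)$. With work $\widetilde O(HE/\eta^2)$ and time $\widetilde O(H+HE/(k\eta^2))$, the agents obtain a kernel $\hat p$ with the following property. For every initial state and every policy, the $H$-step trajectory laws under $p$ and $\hat p$ are within total variation distance $\eta$.

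*Proof.* Use one instance with $J:=\lceil\log_2(4/\eta^2)\rceil$. Start with $\rho=1$, halve $\rho$ after each epoch that has an idle agent, and stop when $\rho=2^{-J}$.

We check that all risks remain at most $\rho$. Let $r_h(s)$ be the risk at the end of an epoch, for ghosts of $h$ steps. The Markov property gives $\max r_H\le2\max r_{H/2}$. Any state $s'$ can be reached from $s$ within $H/2$ moves with probability at least $1/2$, so $r_H(s)\ge r_{H/2}(s')/2$. If an agent is idle at $s$, Lem. 7 therefore gives $\max r_H\le4r_H(s)\le\rho/2$.

All epochs are thus admissible, and the final risks are at most $2^{-J}$. Lem. 4(b) gives the accuracy. By Lem. 5 there are $M=\widetilde O(2^JE)$ launches, and hence at most $J+M/k$ epochs. ∎

### C.3 Planning

Set $V_0:=2\hat D$, $\omega':=\max\{c_{\min},\varepsilon/(2\theta\hat D)\}\ge\omega/128$, and $\eta:=\varepsilon/(64V_0)$. Apply Lem. 8 with the smallest power of two $H\ge2V_0/\omega'$. This gives the stated work and time.

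Given a goal $g$ and costs $c$, let $c':=\max\{c,\omega'\}$. We return a policy $\hat\pi$ that is optimal for $c'$ under $\hat p$.

*Claim.* Let $\{p_1,p_2\}=\{p,\hat p\}$. If a stationary policy has $c'$-value $V_1\le V_0$ at all states under $p_1$, then its value $V_2$ under $p_2$ satisfies $\|V_2-V_1\|_\infty\le\varepsilon/4$.

To prove the claim, let $\sigma\le H$ be the first time at which $g$ is reached or the accumulated cost is at least $2V_0$. Let $Y$ be the cost accumulated by time $\sigma$, plus $V_1(X_\sigma)$. Then $0\le Y\le4V_0$ and $\mathbb E_1[Y]=V_1(s)$.

By Markov's inequality, $X_\sigma\ne g$ has probability at most $1/2$ under $p_1$, hence at most $3/4$ under $p_2$. This holds from every state, so $V_2$ is finite. Moreover,
$$V_2(s)-V_1(s)=\big(\mathbb E_2[Y]-\mathbb E_1[Y]\big)+\mathbb E_2\big[(V_2-V_1)(X_\sigma)\big].$$
Thus $\|V_2-V_1\|_\infty\le4V_0\eta+\frac34\|V_2-V_1\|_\infty$, which proves the claim.

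The true optimal $c'$-value $V^\star$ is at most $D$. Applying the claim to an optimal policy shows that the optimal value under $\hat p$ is at most $V^\star+\varepsilon/4\le V_0$. Applying it to $\hat\pi$ then shows that the true $c'$-value of $\hat\pi$ is at most $V^\star+\varepsilon/2$.

Finally, $c\le c'\le c+\varepsilon/(2\theta\hat D)$. Replacing $c$ by $c'$ adds at most $\varepsilon/2$ to the value of any policy with expected hitting time at most $\theta D$. So $\hat\pi$ is $(\varepsilon,\theta)$-optimal for $c$. ∎

### C.4 The lower bound

We combine the reduction to distribution estimation of [17] with slow, cheap transitions, as in [18].

**The family.** The states are a goal $g$, states $z_1,\dots,z_n$ and $y_1,\dots,y_{\Gamma_0}$, and the inner nodes of a balanced deterministic binary tree that leads from $g$ to all $z_i$ and $y_i$. In the transitions below, the remaining probability is a self-loop.

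- At $y_i$, every action leads to $g$ with probability $1/\Delta$.
- At $z_i$, action $0$ leads to $g$ with probability $1/(4\Delta)$.
- Each other pair $e=(z_i,a)$ exits with probability $c_{\min}/\Delta$, to a state drawn from a law $\nu_e$.

Let $\zeta:=64\varepsilon/\Delta\le1/2$. For independent uniform signs $\xi_{e,i}$, set
$$\nu_e(y_{2i-1})=\frac{1+\zeta\xi_{e,i}}{\Gamma_0},\qquad\nu_e(y_{2i})=\frac{1-\zeta\xi_{e,i}}{\Gamma_0}.$$
Then $S$, $D$ and $E$ are as stated.

**Good policies reveal the signs.** Fix such a pair $e=(z_i,a)$, a set $U$ of $y$-states, and $w\in[\Delta,3\Delta]$. Give cost $c_{\min}$ to $e$, cost $w/(4\Delta)$ to $(z_i,0)$, cost $1/2$ to the $y$-states outside $U$, and cost $1$ to everything else.

At $z_i$, action $a$ has value $\Delta(3+\nu_e(U))/2$, action $0$ has value $w$, and every other action has value at least $8\Delta$. Let $w$ run over a grid of mesh $\varepsilon$. The first $w$ at which the returned $\varepsilon$-optimal policy plays $a$ is within $2\varepsilon$ of the value of $a$. This determines $\nu_e(U)$ to within $4\varepsilon/\Delta$, for all $e$ and $U$ at once.

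Two sign vectors that differ in a fraction $f$ of their coordinates give laws at total variation distance $f\zeta$. Any sign vector consistent with these estimates is therefore wrong in at most a fraction $1/8$ of its coordinates. So an algorithm that succeeds within $M$ samples with probability at least $7/8$, stopped after $M$ samples, yields an expected fraction of wrong signs of at most $1/4$.

**The signs are hard to learn.** Flipping $\xi_{e,i}$ changes the law of one sample at $e$ by a KL divergence of
$$\frac{c_{\min}}\Delta\cdot\frac{2\zeta}{\Gamma_0}\log\frac{1+\zeta}{1-\zeta}\ \le\ \frac{6\zeta^2c_{\min}}{\Gamma_0\Delta}.$$
By the chain rule, the divergence between the laws of the whole run, averaged over sign vectors and over $(e,i)$, is at most
$$\chi:=\frac{6\zeta^2c_{\min}M}{\Gamma_0\Delta\,n(A-1)}.$$
By Pinsker's and Jensen's inequalities, the expected fraction of wrong signs is at least $\frac12\big(1-\sqrt{\chi/2}\big)$. Hence $\chi\ge1/2$, that is,
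$$M\ \ge\ \frac{\Gamma_0\,n(A-1)\Delta}{12\,\zeta^2c_{\min}}\ =\ \Omega\Big(\frac{D^3E}{c_{\min}\,\varepsilon^2}\Big).\qquad∎$$
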